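# One Random Head Certifies Key–Value Reuse: The Gaussian Width of Bounded-Gain Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

DARE accelerates diffusion language models by reusing activations, and it decides what to reuse by watching one query head. That head discards most directions of the hidden state, while the existing analysis needs an invertible query matrix. We explain why so few numbers can suffice by characterizing the sets of vectors that transformers can produce.

We consider transformers with $V$ tokens, Lipschitz bias-free value and feed-forward maps, and positions that enter only through attention weights. The *gain* $\Gamma$ of such a model measures amplification along its value and feed-forward paths. We prove that the hidden states of a layer, over all inputs, context lengths and reuse policies, lie in one convex set of Gaussian width at most $2\Gamma\sqrt{\log V}$. Query and key weights do not enter the bound. Conversely, for sets of dimension at most $\sqrt V$ and feed-forward maps of unrestricted size, Gaussian width and radius determine the gain needed to cover the set, up to universal constants.

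It follows that one independent Gaussian head of dimension $O(\Gamma^2\log V/\varepsilon^2)$ detects every drift larger than $\varepsilon$, on all runs at once. This dimension is optimal among continuous monitors when it is below the model width $d$ and $V\ge d^2$. For bounded total Lipschitz constant, we also encode a token's states at all layers by $\varepsilon^{-2-o(1)}$ labelled tokens, with an efficient decoder. The results are theoretical, and the gain can be exponential in depth.

## 1 Introduction

A diffusion language model (dLLM) fills in a masked sequence over many steps. Its attention is bidirectional, so each revealed token can change every hidden state. Caching methods therefore need a signal that tells them which stored activations are still usable.

Frumkin et al. (2026) found a very small signal. Their method, DARE, reuses a token's keys and values in every head whenever the query of head 0 has barely turned. In LLaDA-8B, this head sees 128 of 4096 dimensions. Their error analysis treats one layer and depends on the condition number of a square query matrix, which is infinite for a map with a kernel.

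Standard sketching arguments do not close this gap. A union bound over all texts of length $n$ requires a head of dimension proportional to $n\log V$. Moreover, reuse decisions alter later activations, so the monitored vectors depend on the monitor. A fixed linear sketch can be defeated by adaptively chosen vectors (Hardt and Woodruff, 2013). We are led to ask: *which sets of vectors can a transformer produce, and how many numbers does it take to tell them apart?*

The answer is given by Gaussian width. Attention takes convex combinations, which leave the width unchanged however the weights were computed. Token-wise maps multiply it by at most their Lipschitz constant, and residual connections add widths. Talagrand's majorizing measure theorem lets us prove a matching converse.

Under the model assumptions of Section 3.1, our contributions are as follows.

- **A characterization of activation sets.** Their Gaussian width is at most $2\Gamma\sqrt{\log V}$ (Theorem 1). In dimension at most $\sqrt V$, two attention sublayers and one Lipschitz map cover any compact set with optimal gain, up to a constant (Theorem 2).
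- **A guarantee for the single-head rule.** If the head has a Gaussian component independent of the value and feed-forward weights, its query drift bounds key–value drift at any depth, on all inputs and reuse histories (Theorem 3).
- **Optimal sizes.** In the worst case, $\Theta(\Gamma^2\log V/\varepsilon^2)$ is both the dimension needed to monitor a state and the number of bits needed to store it, provided this quantity is at most $d$ and $V\ge d^2$ (Theorem 4).
- **An efficient code.** For bounded total Lipschitz constant, one tree of $\varepsilon^{-2-o(1)}$ labelled tokens reproduces a position's states at every layer (Theorem 5).

We also show that query drift cannot certify the reuse of attention *outputs* (Proposition 6).

## 2 Related Work

**Drift signals for dLLMs.** **Elastic-Cache** (Nguyen-Tri et al., 2025) watches the most-attended token. **SureLock** (Oba et al., 2026) watches token posteriors and bounds its error under a contraction assumption. **Archer** (He et al., 2026) bounds prompt-cache error by the movement of the response. **SPA-Cache** (Sun et al., 2026) uses a truncated singular value decomposition of the value projection. Our monitor requires no spectral decay, and at fixed gain its dimension is independent of model width and context length.

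**Complexity of networks.** The rules for convex hulls, sums and contractions are standard for function classes (Bartlett and Mendelson, 2002). Edelman et al. (2022) and Furuya et al. (2026) cover classes of transformers with little or no dependence on length, using bounds on query and key weights. We instead fix the network and vary the input.

The closest precedents for that viewpoint are Giryes et al. (2016), who follow Gaussian width through random feed-forward layers, and Bora et al. (2017), who sketch the range of a generator with a low-dimensional input. Our weights are arbitrary and our input dimension is unbounded. Separating value paths from attention patterns follows Elhage et al. (2021).

**Compression and sampling.** Quantizers for arbitrary vectors, such as TurboQuant (Zandieh et al., 2025), must spend $\Omega(d)$ bits to achieve a small constant relative error. We avoid this cost by using the structure of the reachable set. Sampling one attention row is an instance of Maurey's method (Pisier, 1981) and is used by Lee et al. (2026). Nesting it directly costs a further factor of order $\varepsilon^{-2}$ per layer. Our code removes this loss by adapting multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (Hutzenthaler et al., 2020).

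**Our approach.** The Gaussian tools that we use are classical. To our knowledge, the characterization of transformer activations and its consequences for reuse are new.

## 3 The Activation Envelope

Norms are Euclidean or spectral, and $c,C$ denote positive universal constants. For a compact set $T$ and a standard Gaussian vector $g$, define
$$w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle,\qquad \operatorname{rad}(T)=\max_{x\in T}\|x\|.$$

### 3.1 Model and gain

There are $V\ge2$ tokens, including the mask, with embeddings $e_a\in\mathbb R^d$ of norm at most 1. The initial state $x_i^0$ is the embedding of the token at position $i$. Attention and feed-forward blocks count as separate sublayers. Sublayer $\ell\in\{1,\dots,L\}$ has a finite set $U_\ell$ of *units* and computes
$$x_i^\ell=x_i^{\ell-1}+\sum_{u\in U_\ell}\sum_j a^u_{ij}\,f_u\big(R_uN_{\ell-1}(x_j^{\ell-1})\big),\qquad N_\ell(x)=\frac{x}{\max(\|x\|,r_\ell)}.\tag{1}$$
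Here $R_u$ is a matrix, $f_u$ is Lipschitz with $f_u(0)=0$, and $r_\ell>0$. The weights satisfy
$$a^u_{ij}\ge0,\qquad \sum_ja^u_{ij}\le1,$$
and are otherwise arbitrary functions of the entire computation.

For an attention head, $R_u$ is the value projection and $f_u$ is the output projection. A feed-forward block has $a^u_{ij}=\mathbf 1[i=j]$. The model allows softmax at any temperature, hard attention, masks, rotary embeddings and relative position biases.

On states of norm at least $r_\ell$, the map $N_\ell$ is RMS normalization, with its scale absorbed into the next matrix. Gated feed-forward maps need only be Lipschitz on a ball containing their inputs, since we may first project onto that ball.

The **gain** seen through a matrix $R$ is defined by
$$\Gamma_0(R)=\max_a\|Re_a\|,\qquad \Gamma_\ell(R)=\Gamma_{\ell-1}(R)+\frac1{r_{\ell-1}}\sum_{u\in U_\ell}\operatorname{Lip}(Rf_u)\,\Gamma_{\ell-1}(R_u).\tag{2}$$
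Write $\Gamma_\ell=\Gamma_\ell(I)$. For $u\in U_\ell$, put $\lambda_u=\operatorname{Lip}(f_u)\|R_u\|/r_{\ell-1}$. Let $S_\ell$ be the sum of $\lambda_u$ over the first $\ell$ sublayers. Since $\Gamma_\ell(R)\le\|R\|\Gamma_\ell$,
$$\Gamma_\ell\le\prod_{j\le\ell}\Big(1+\sum_{u\in U_j}\lambda_u\Big)\le e^{S_\ell}.\tag{3}$$

### 3.2 Reachable activations

In a **run with reuse**, each occurrence of a state on the right of (1) may be replaced by any previously computed state of that level, from any position, step or prompt. This covers stale keys, values, attention outputs, feed-forward outputs and hidden states.

Define the **envelope** by the Minkowski sums
$$A_0=\operatorname{conv}\{0,e_1,\dots,e_V\},\qquad A_\ell=A_{\ell-1}+\sum_{u\in U_\ell}\operatorname{conv}f_u\big(R_uA_{\ell-1}/r_{\ell-1}\big).$$
It does not depend on the attention weights, and hence does not depend on any query or key matrix.

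**Theorem 1.** *Every level-$\ell$ state of every run with reuse, at every context length, lies in $A_\ell$. For every matrix $R$,*
$$\operatorname{rad}(RA_\ell)\le\Gamma_\ell(R),\qquad w(RA_\ell)\le2\,\Gamma_\ell(R)\sqrt{\log V}.$$

Say that a transformer with readout $R$ *covers* $T$ if every point of $T$ is a limit of vectors $Rx_i^L$ from ordinary forward passes. Let $\Gamma^*(T)$ be the infimum of $\Gamma_L(R)$ over all covering transformers with $V$ tokens, of any width and depth.

**Theorem 2.** *If $T\subset\mathbb R^D$ is nonempty and compact and $V\ge\max(2,D^2)$, then*
$$\frac13\left(\operatorname{rad}(T)+\frac{w(T)}{\sqrt{\log V}}\right)\le\Gamma^*(T)\le C\left(\operatorname{rad}(T)+\frac{w(T)}{\sqrt{\log V}}\right).$$
*The upper bound uses three sublayers: uniform attention within blocks, one Lipschitz feed-forward map, and uniform attention over the sequence.*

Thus, in this range of dimensions, three sublayers cover the readouts of any deeper model at a constant multiple of its gain. The feed-forward map in this construction may be very large. All proofs appear in Appendix A.

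## 4 Reuse Error Analysis with One Head

DARE uses the drift score
$$s(q,q')=1-\frac{\langle q,q'\rangle}{\|q\|\|q'\|}.$$
We set $s=1$ if either vector is zero. Consider a $k$-dimensional head
$$Q=Q_0+\frac{\eta}{\sqrt k}G,\qquad \kappa=1+\frac{\|Q_0\|}{\eta}.$$
The matrix $Q_0$, the scale $\eta>0$ and the parameters defining the envelope are fixed first. Then $G\in\mathbb R^{k\times d}$ is drawn with independent standard Gaussian entries. Taking $Q_0=0$ gives an untrained probe with $\kappa=1$, which can be attached to a trained model without changing its weights.

**Theorem 3.** *Fix $\ell$ and $\xi\ge1$. With probability at least $1-13e^{-\xi^2/2}$, the following hold for all $x,y\in A_\ell$ simultaneously.*

*(a)*
$$\|x-y\|\le\frac2\eta\|Qx-Qy\|+8\kappa\,\Gamma_\ell\,\frac{2\sqrt{\log V}+\xi}{\sqrt k}.$$

*(b) If also $\|x\|,\|y\|\ge r_\ell$, then*
$$\|N_\ell(x)-N_\ell(y)\|\le12\kappa\sqrt{s(Qx,Qy)}+16\kappa\,\frac{2(\Gamma_\ell/r_\ell)\sqrt{\log V}+\xi}{\sqrt k}.$$

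The head is drawn once. Prompts, unmasking orders and reuse decisions may then be chosen with full knowledge of it. A union bound covers all layers.

**Key–value reuse.** Suppose a token has passed DARE's test $s\le\tau<1$ on $\delta$ consecutive steps. Since $\sqrt{2s}$ is the distance between unit directions, its current and last-refreshed queries satisfy $\sqrt s\le\delta\sqrt\tau$. If its states have norm at least $r_\ell$, the error in its stacked keys and values over all heads is at most
$$C\kappa\|W_{KV}\|\left(\delta\sqrt\tau+\frac{(\Gamma_\ell/r_\ell)\sqrt{\log V}+\xi}{\sqrt k}\right),$$
where $W_{KV}$ is the stacked projection. The first term has the form found by Frumkin et al. for an invertible query matrix. The second is the cost of watching one head, and it does not grow with staleness. Comparing with the last-refreshed query also removes $\delta$ from the first term.

**The probe determines the state.** Take $Q_0=0$ and $k\ge C\Gamma_\ell^2(\log V+\xi^2)/\varepsilon^2$. By part (a), replacing a state by any point of $A_\ell$ with the same image under $Q$ moves it by at most $\varepsilon$. Subsequent states remain in their envelopes, so such replacements can be made at every layer. We do not claim that finding such a point is efficient. Theorem 5 gives a different code with an efficient decoder.

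## 5 Results on Monitor and Cache Size

**Optimal dimension and bit count.** Theorem 3 gives a monitor of dimension $O(\Gamma_\ell^2\log V/\varepsilon^2)$, and the identity gives one of dimension $d$. By Theorem 1 and Sudakov's inequality, $O(\Gamma_\ell^2\log V/\varepsilon^2)$ bits specify any state to accuracy $\varepsilon$. Both bounds are attained.

**Theorem 4.** *Let $d\ge5$, $V\ge d^2$, $\lambda\ge1$ and $0<\varepsilon\le1/8$. There are an integer*
$$D\ge c\min\{d,\ \lambda^2\log V/\varepsilon^2\}$$
*and a transformer with one uniform attention head, $\Gamma_1=1+\lambda$ and all state norms at least $r_1=1/\sqrt2$, with the following properties.*

*(a) Let $\phi:\mathbb R^d\to\mathbb R^k$ be continuous, with $k<D$, and let $\tau>0$. Along some unmasking sequence, one position takes states $x,y$ with $\|\phi(x)-\phi(y)\|\le\tau$, although $\|x-y\|$ and $\|N_1(x)-N_1(y)\|$ both exceed $\varepsilon$.*

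*(b) Any fixed-length code that specifies every state to accuracy $\varepsilon/2$ needs at least $D$ bits.*

In this range, a trained nonlinear monitor improves the worst-case dimension of a random head by at most a constant factor.

**An efficient code shared across layers.** Sudakov's inequality gives no efficient decoder. The next construction has one, and for bounded total Lipschitz constant it keeps the exponent of $1/\varepsilon$. Let $S=S_L$ and let $U$ be the total number of units.

**Theorem 5.** *For $0<\varepsilon\le1/2$, set*
$$M=\varepsilon^{-2}\exp\Big(C\big(1+S+\sqrt{S\log(1/\varepsilon)}\big)\Big).$$
*For every ordinary forward pass and position $i$, there is a tree with at most $M$ nodes, labelled by tokens, units and integers, that determines each of $x_i^0,\dots,x_i^L$ to accuracy $\varepsilon$. It occupies $O(M\log(VU\log M))$ bits.*

*The decoder uses only the tree and the model weights, and it evaluates a unit on a single vector at most $M$ times. Sampling from the attention rows of the pass produces such a tree with probability at least $1/2$.*

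At fixed $S$, the number of nodes is independent of depth, width, context length and attention sharpness. Frumkin et al. observe that dLLM caches have low cosine similarity across layers. Theorem 5 shows that this does not rule out sharing one cache entry between all layers.

## 6 Analysis and Limitations

**Output reuse needs a different signal.** DARE-O reuses a token's attention output when its own query is stable. This test misses changes at other positions, whatever the dimension of the head.

**Proposition 6.** *Apply DARE-O, as specified in Algorithm 2 of Frumkin et al., in every layer of a model without time conditioning. Assume nonzero queries and thresholds $\tau_\ell\ge0$. If the token at position $i$ is unchanged between two consecutive steps, then all states at position $i$ are unchanged.*

Masked positions therefore keep their logits from the last full pass. For a model whose predictions depend on newly revealed tokens, the error does not vanish as $\tau\to0$, contrary to the DARE-O half of their Theorem 1. Their proof applies the drift bound to every key, although it is available only for reused tokens. This observation concerns the published pseudocode.

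Theorem 3(a) supplies a valid alternative. The output added by sublayer $\ell$ lies in $A_\ell$, because $0\in A_{\ell-1}$. Its image under a probe therefore certifies its drift. Given the attention weights, that image can be computed from $k$-dimensional projected values.

**Size of the gain.** The product in (3) can be exponential in depth. It is polynomial if $r_\ell$ grows linearly and $\sum_{u\in U_\ell}\operatorname{Lip}(f_u)\|R_u\|$ stays bounded. The recursion (2) is smaller when units read little of what earlier units write. We have not measured these quantities, and we do not claim a useful numerical certificate for LLaDA's 128-dimensional heads.

**Trained heads and positions.** Theorem 3 needs independent randomness in the head. An arbitrary trained head can ignore all directions that change. Additive position embeddings can be included by treating token–position pairs as tokens, which replaces $\log V$ by $\log(Vn)$.

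## 7 Conclusion

A transformer of bounded gain reaches a set of small Gaussian width, regardless of its context length and attention patterns. Under the conditions of Theorem 2, this bound characterizes the sets it can cover. It also shows why one random head can certify key–value reuse, and it determines the worst-case size of a monitor or a stored state.

## References

- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.
- B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
- N. Elhage et al. A mathematical framework for transformer circuits. 2021.
- N. Frumkin et al. DARE: Diffusion language model activation reuse for efficient inference. arXiv:2605.08134, 2026.
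- T. Furuya, M. de Hoop and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- R. Giryes, G. Sapiro and A. Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Trans. Signal Processing*, 2016.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
- M. Hardt and D. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.
- X. He et al. Archer: Adaptive reuse of cached hidden states for efficient rollback in diffusion language models. arXiv:2608.08086, 2026.
- M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A*, 2020.
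- K. Lee et al. Stochastic sparse attention for memory-bound inference. arXiv:2605.01910, 2026.
- Q. Nguyen-Tri, M. Ranjan and Z. Shen. Attention is all you need for KV cache in diffusion LLMs. arXiv:2510.14973, 2025.
- D. Oba, D. Bollegala, M. Kaneko and N. Okazaki. Stopping computation for converged tokens in masked diffusion-LM decoding. arXiv:2602.06412, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- W. Sun et al. SPA-Cache: Singular proxies for adaptive caching in diffusion language models. Preprint, 2026.
- M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 1987.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Zandieh, M. Daliri, M. Hadian and V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. Preprint, 2025.

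## Appendix A: Theoretical Analysis

### A.1 Standard tools

All sets below are compact. Facts F1–F4 can be found in Vershynin (2018, Chapters 5, 7 and 8).

**F1.** We have $w(\operatorname{conv}T)=w(T)$ and $w(T+T')=w(T)+w(T')$. A set of $m$ points of norm at most $\rho$ has width at most $\rho\sqrt{2\log m}$. The Sudakov–Fernique inequality gives $w(f(T))\le\operatorname{Lip}(f)\,w(T)$.

**F2 (Sudakov).** Every $T$ has an $\varepsilon$-net of cardinality at most $\exp(Cw(T)^2/\varepsilon^2)$.

**F3.** A $\rho$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\rho\xi$ with probability at most $e^{-\xi^2/2}$. For $T$ in the unit sphere, $\mathbb E\max_{x\in T}\|Gx\|\le\sqrt k+w(T)$.

**F4 (Talagrand, 1987).** There are sets $T_m\subset T$ with $|T_m|\le2^{2^m}$ such that, for every $t\in T$,
$$\sum_{m\ge0}2^{m/2}\operatorname{dist}(t,T_m)\le Cw(T).$$

**F5 (Gordon, 1988; in the form of Thrampoulidis et al., 2015).** Let $\psi$ be continuous, and let $g,h$ be independent standard Gaussian vectors. Put
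$$\Phi=\min_{x\in T}\max_{\|v\|=1}\big[v^\top Gx+\psi(x,v)\big],$$
$$\Phi'=\min_{x\in T}\max_{\|v\|=1}\big[\|x\|\langle g,v\rangle+\langle h,x\rangle+\psi(x,v)\big].$$
Then $\Pr(\Phi<a)\le2\Pr(\Phi'\le a)$ for every real $a$.

**F6.** The unit sphere of $\mathbb R^b$ has a $1/2$-net of at most $5^b$ points. Its convex hull contains the ball of radius $1/2$, because its support function is at least $1/2$ in every unit direction.

We also use two classical theorems. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. By the Borsuk–Ulam theorem, a continuous map $\mathbb S^{D-1}\to\mathbb R^k$ with $k<D$ takes equal values at some antipodal pair.

### A.2 Proof of Theorem 1

By induction, each $A_\ell$ is compact, convex and contains 0. Hence $x\in A_{\ell-1}$ implies $N_{\ell-1}(x)\in A_{\ell-1}/r_{\ell-1}$.

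The set $\operatorname{conv}f_u(R_uA_{\ell-1}/r_{\ell-1})$ contains 0. It therefore contains every combination of its points with nonnegative weights of sum at most 1. Each term of (1), fresh or stale, thus belongs to the corresponding summand of $A_\ell$. This proves the containment.

We prove the two bounds by induction, for all $R$ at once. At level 0, the radius is $\Gamma_0(R)$, and F1 gives
$$w(RA_0)\le\Gamma_0(R)\sqrt{2\log(V+1)}\le2\Gamma_0(R)\sqrt{\log V}.$$
At level $\ell$, F1 gives
$$w(RA_\ell)\le w(RA_{\ell-1})+\frac1{r_{\ell-1}}\sum_{u\in U_\ell}\operatorname{Lip}(Rf_u)\,w(R_uA_{\ell-1}).$$
The radius satisfies the same inequality because $f_u(0)=0$. Comparison with (2) completes the induction. ∎

### A.3 Proof of Theorem 2

Theorem 1 gives
$$\Gamma^*(T)\ge\max\Big\{\operatorname{rad}(T),\ \frac{w(T)}{2\sqrt{\log V}}\Big\},$$
which implies the lower bound. For the upper bound, the case $T=\{0\}$ is trivial. By rescaling the readout, we may assume $\operatorname{rad}(T)=1$. Suppose first that $V\ge2^{20}$.

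**Step 1: a dictionary for $T$.** Put $q=\lfloor\sqrt V/4\rfloor\ge256$. Let $m_0\ge0$ be the largest integer with $2^{m_0+3}\le\log_2q$, so that $2^{m_0}\ge c\log V$. Set
$$m_1=\max\{m_0,\lceil\log_2D\rceil\},\qquad b_m=2^{m-m_0}.$$

Take the sets $T_m$ from F4 and define subsets of the unit ball as follows.

- $Z_{m_0}=T_{m_0}$.
- For $m_0<m\le m_1$, the set $Z_m$ consists of the nonzero vectors of $T_m-T_{m-1}$, normalized to length 1.
- $Z_{m_1+1}$ is the net of the unit sphere given by F6.

In all cases, $|Z_m|\le2^{2^{m+1}}$.

For $t\in T$, let $\pi_m$ be a nearest point of $T_m$ and let $d_m=\|t-\pi_m\|$. Then
$$t=\pi_{m_0}+\sum_{m=m_0+1}^{m_1}(\pi_m-\pi_{m-1})+(t-\pi_{m_1})=\sum_{m=m_0}^{m_1+1}\alpha_mz_m,$$
where $z_m\in\operatorname{conv}Z_m$ and terms with $\alpha_m=0$ are omitted. We can take $\alpha_{m_0}=1$ and $\alpha_{m_1+1}=2d_{m_1}$, with $0\le\alpha_m\le d_m+d_{m-1}$ in between. By F4,
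$$\sum_m\alpha_m\sqrt{b_m}\le1+4\cdot2^{-m_0/2}\sum_m2^{m/2}d_m\le1+\frac{Cw(T)}{\sqrt{\log V}}=:K.$$
Call the points of $Kb_m^{-1/2}Z_m$ the *atoms of level $m$*. The convex hull of the last level contains 0. Using the weights $\alpha_m\sqrt{b_m}/K$ and placing the remaining weight on 0 shows that $T$ lies in the convex hull of the atoms.

**Step 2: an address for each atom.** In $[q]^b$, at most $2^bq^{b/2}$ words lie within Hamming distance less than $b/2$ of a given word. Greedy selection therefore yields at least $(q/4)^{b/2}\ge q^{b/4}$ words at pairwise distance at least $b/2$. For $b=b_m$, this number is at least $2^{2^{m+1}}$. Assign a distinct selected word to each atom of level $m$.

Since $b_m\le4D$ and $4Dq\le V$, we can identify the pairs in $[4D]\times[q]$ with distinct tokens. A word $\omega$ of length $b$ then specifies the $b$ tokens $(p,\omega_p)$. Its *address* is the average of their one-hot vectors in $\mathbb R^V$, which has norm $b^{-1/2}$.

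Two addresses of the same length $b$ are at distance at least $b^{-1/2}$. If their lengths are $b<b'$, then $b'\ge2b$, and comparing norms gives distance at least $b^{-1/2}/4$. In either case, the corresponding atoms are at distance at most $2Kb^{-1/2}$. The map sending each address to its atom and 0 to 0 is therefore $8K$-Lipschitz. Extend it to $f:\mathbb R^V\to\mathbb R^D$ by Kirszbraun's theorem.

If $V<2^{20}$, use instead the $2D\le V$ signed coordinate vectors of length $\sqrt D$ as atoms. Their convex hull contains the unit ball. Give each a one-token address and take $K=32$. The same conclusion holds.

**Step 3: the transformer.** Use the residual space $\mathbb R^V\oplus\mathbb R^V\oplus\mathbb R^D\oplus\mathbb R^D$, with projections $P_1,\dots,P_4$. Tokens have one-hot embeddings in the first summand. Let $b$ be the largest word length.

1. The first sublayer averages summand 1 within each block of $b$ positions and writes the result to summand 2.
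2. The second applies $f$ to summand 2 and writes to summand 3.
3. The third averages summand 3 over all positions and writes to summand 4.

Fill each block by repeating the tokens of one word equally often. This is possible because every word length divides $b$. All states then have norm at most $r=2+2K$. Taking every $r_\ell=r$ and read matrices $rP_1,rP_2,rP_3$ cancels the normalization.

The first sublayer computes addresses and the second computes atoms. By choosing the blocks, we make the third compute any rational convex combination of atoms. Thus the readout $P_4$ covers $T$. Finally, (2) gives $\Gamma_1(P_2)=1$ and $\Gamma_3(P_4)=\Gamma_2(P_3)\le8K$. ∎

### A.4 Proof of Theorem 3

**Lemma.** *Let $T=-T$ be compact, with radius at most $\rho$, and let $\xi\ge1$. With probability at least $1-6e^{-\xi^2/2}$, every $x\in T$ satisfies*
$$\|x\|\le\frac2\eta\|Qx\|+\frac{4\kappa\,(w(T)+\rho\xi)}{\sqrt k}.$$

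*Proof.* The claim is trivial if $\rho=0$ or $\sqrt k\le4\xi$. Otherwise, put $B=Q_0/\eta$ and $W=w(T)+\rho\xi$. Apply F5 with $\psi(x,v)=\sqrt k\,(v^\top Bx-\|x\|/2)$. Then
$$\Phi=\sqrt k\min_{x\in T}\big(\|Qx\|/\eta-\|x\|/2\big).$$
By F1, F3 and $\mathbb E\|g\|\ge\sqrt k-1$, with probability at least $1-3e^{-\xi^2/2}$ we have
$$\|g\|\ge\sqrt k/2,\qquad \max_{x\in T}|\langle h,x\rangle|\le W,\qquad \max_{x\in T}|\langle g,Bx\rangle|\le\|B\|W.$$
On this event, choosing $v=g/\|g\|$ gives
$$\Phi'\ge-(1+2\|B\|)W>-2\kappa W.$$
Hence $\Pr(\Phi<-2\kappa W)\le6e^{-\xi^2/2}$, which is the claim. ∎

For part (a), apply the lemma to $A_\ell-A_\ell$. This set does not depend on $G$. Its radius is at most $2\Gamma_\ell$ and its width is at most $4\Gamma_\ell\sqrt{\log V}$.

For part (b), let $K$ be the intersection of $A_\ell/r_\ell$ with the unit ball, and put
$$E=\frac{2(\Gamma_\ell/r_\ell)\sqrt{\log V}+\xi}{\sqrt k}.$$
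We may assume $E\le1$, since otherwise the stated bound exceeds 2. The lemma applied to $K-K$ gives
$$\|z\|\le\frac2\eta\|Qz\|+8\kappa E\qquad(z\in K-K).\tag{4}$$
By F3, except with probability $e^{-\xi^2/2}$, every unit vector $z\in K$ also satisfies
$$\|Qz\|\le\|Q_0\|+\eta(1+E)\le2\kappa\eta.$$

Let $\hat x=N_\ell(x)$ and $\hat y=N_\ell(y)$, which are unit vectors in $K$. If either query vanishes, the claim is trivial. Otherwise, assume by symmetry that $\alpha=\|Q\hat x\|/\|Q\hat y\|\le1$. Then $\hat x-\alpha\hat y\in K-K$ and
$$\|Q(\hat x-\alpha\hat y)\|=\|Q\hat x\|\sqrt{2s(Qx,Qy)}.$$
Since $1-\alpha\le\|\hat x-\alpha\hat y\|$, inequality (4) yields
$$\|\hat x-\hat y\|\le2\|\hat x-\alpha\hat y\|\le8\kappa\sqrt{2s(Qx,Qy)}+16\kappa E.$$
The total failure probability is at most $(6+6+1)e^{-\xi^2/2}$. ∎

### A.5 Proof of Theorem 4

Set
$$b=\lfloor\log_5\sqrt V\rfloor,\qquad J=\lfloor(\lambda/(8\varepsilon))^2\rfloor,\qquad D=\min\{d-1,Jb\}.$$
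Both $b$ and $J$ are at least 1, so $D$ has the claimed size.

We use a standard polytope with few vertices and large inradius. Split $\mathbb R^D$ into at most $J$ coordinate blocks of dimension at most $b$. Take a net from F6 in each block. Together, these nets contain at most $D5^b\le V-1$ unit vectors $v_a$.

If $\|v\|\le4\varepsilon/\lambda$, the norms of the blocks of $v$ sum to at most $\sqrt J\|v\|\le1/2$. By F6, $v\in\operatorname{conv}\{v_a\}$.

Embed $\mathbb R^D$ in $\mathbb R^d$ and choose a unit vector $e_*$ orthogonal to it. Give the mask the embedding $e_*$. Give the other tokens the embeddings $(e_*+v_a)/\sqrt2$, with repetitions if necessary. Let $R_u$ project onto $\mathbb R^D$, let $f_u(y)=\sqrt2\lambda y$, and let $r_0=1$.

Then $\Gamma_1=1+\lambda$, and every state has $e_*$-coordinate at least $1/\sqrt2$. Under uniform attention, a masked position has state
$$e_*+\frac\lambda n\sum_{j\text{ revealed}}v_{a_j}.$$

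By Borsuk–Ulam, some unit vector $\theta\in\mathbb R^D$ satisfies $\phi(e_*+\varepsilon\theta)=\phi(e_*-\varepsilon\theta)$. Take $n=2m+1$. First reveal $m$ tokens whose vectors $v_a$ have mean tending to $2\varepsilon\theta/\lambda$ as $m\to\infty$. Then reveal $m$ more with mean tending to $-4\varepsilon\theta/\lambda$.

After these two stages, the remaining position has states tending to $e_*+\varepsilon\theta$ and $e_*-\varepsilon\theta$. The limits are at distance $2\varepsilon$, and at distance $2\varepsilon/\sqrt{1+\varepsilon^2}>\varepsilon$ after normalization. Continuity proves (a).

The same construction shows that the closure of the states contains a $D$-dimensional ball of radius $\varepsilon$. By volume, covering it requires at least $2^D$ closed balls of radius $\varepsilon/2$. This proves (b). ∎

### A.6 Proof of Theorem 5

Discard units with $\lambda_u=0$, and assume $S>0$, since otherwise the token itself suffices. For $u\in U_\ell$, write $\ell_u=\ell-1$ and $F_u=f_u\circ R_u\circ N_{\ell_u}$. The map $r_\ell N_\ell$ is the projection onto a ball, so $F_u$ is $\lambda_u$-Lipschitz. Also, $F_u(0)=0$.

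Write $u\preceq\ell$ if $u$ belongs to the first $\ell$ sublayers. For $\beta>0$, comparing a left Riemann sum with its integral gives
$$\sum_{u\preceq\ell}\lambda_ue^{\beta S_{\ell_u}}\le\frac{e^{\beta S_\ell}-1}{\beta}.\tag{5}$$

**The tree.** We define a random tree $\mathcal T(i,\ell,m)$ and its value $Y_m(i,\ell)$ by recursion on $\ell$. For $m=-1$, the tree is empty and its value is 0.

For $m\ge0$, the root records $m$ and the token at position $i$. For each $u\preceq\ell$, each $p\in\{0,\dots,m\}$ and each position $j$, draw an independent Poisson number of *branches* with mean
$$2^{m-p}\lambda_ua^u_{ij}.$$
Each branch records $(u,p)$ and carries independent copies of $\mathcal T(j,\ell_u,p)$ and $\mathcal T(j,\ell_u,p-1)$. If their values are $Y'$ and $Y''$, set
$$Y_m(i,\ell)=x_i^0+\sum_{\text{branches}}\frac{F_u(Y')-F_u(Y'')}{2^{m-p}\lambda_u}.\tag{6}$$
Evaluating (6) requires neither positions nor attention weights. It uses one unit evaluation for each nonroot node.

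**Error.** Fix $0<\theta\le1/2$, and put $\zeta=1+\theta$ and $\gamma=10/\theta$. Define
$$v_m(\ell)=\max_i\mathbb E\|Y_m(i,\ell)-x_i^\ell\|^2,\qquad B_m(\ell)=2^{-m}\zeta^{m+1}e^{\gamma S_\ell}.$$
We claim that $v_m(\ell)\le B_m(\ell)$. For $m=-1$, this follows from $\|x_i^\ell\|\le e^{S_\ell}$. For $\ell=0$ and $m\ge0$, the error is zero. We proceed by induction on $\ell$.

The sum over $p$ telescopes in expectation:
$$\mathbb EY_m(i,\ell)=x_i^0+\sum_{u\preceq\ell}\sum_ja^u_{ij}\,\mathbb EF_u(Y_m(j,\ell_u)).$$
By (1) and (5), the squared bias is at most
$$\Big(\sum_{u\preceq\ell}\lambda_u\sqrt{v_m(\ell_u)}\Big)^2\le\frac4{\gamma^2}B_m(\ell)\le0.01\,B_m(\ell).$$
The variance of a compound Poisson sum equals its rate times the mean squared norm of one term. Hence the variance of (6) is at most
$$\sum_{u\preceq\ell}\lambda_u\sum_{p=0}^m2^{p-m}\cdot2\big(v_p(\ell_u)+v_{p-1}(\ell_u)\big)\le\frac{6\cdot2^{-m}e^{\gamma S_\ell}}\gamma\sum_{p=0}^m\zeta^{p+1}.$$
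The geometric sum is at most $\zeta^{m+2}/\theta$. The variance is therefore at most $\frac{6\zeta}{\gamma\theta}B_m(\ell)\le0.9\,B_m(\ell)$, which proves the claim.

Restricting the root of $\mathcal T(i,L,m)$ to branches with $u\preceq\ell$ gives a copy of $\mathcal T(i,\ell,m)$. The centered values have independent increments in $\ell$. Doob's inequality and the preceding bounds give
$$\mathbb E\max_{\ell\le L}\|Y_m(i,\ell)-x_i^\ell\|^2\le(2\cdot0.01+8\cdot0.9)B_m(L)\le8B_m(L).\tag{7}$$

**Size.** Let $n_m(\ell)$ be the largest expected number of nodes over positions, with $n_{-1}=0$. Then
$$n_m(\ell)\le1+\sum_{u\preceq\ell}\lambda_u\sum_{p=0}^m2^{m-p}\big(n_p(\ell_u)+n_{p-1}(\ell_u)\big).$$
Induction on $\ell$ gives $n_m(\ell)\le(2\zeta)^me^{\gamma S_\ell}$ for $m\ge0$. Indeed, by (5), the right side is at most
$$1+\frac{3\zeta}{2\gamma\theta}(2\zeta)^m\big(e^{\gamma S_\ell}-1\big)\le(2\zeta)^me^{\gamma S_\ell}.$$

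**Parameters.** Let $m\ge0$ be least with $B_m(L)\le\varepsilon^2/32$. Since $\zeta/2\le3/4$, we have $1\le m\le C(\log(1/\varepsilon)+S/\theta)$. Minimality gives $2^m\le64\varepsilon^{-2}\zeta^me^{\gamma S}$. Therefore
$$n_m(L)\le64\,\varepsilon^{-2}\exp(2\theta m+20S/\theta).$$
Choosing $\theta=\min\{1/2,\sqrt{S/\log(1/\varepsilon)}\}$ makes this at most $M/4$.

By (7) and Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$. The size exceeds $M$ with probability at most $1/4$. The shape of the tree takes $O(M)$ bits. Since $m=O(\log M)$, each node's labels take $O(\log(VU\log M))$ bits. ∎

### A.7 Proof of Proposition 6

The embedding at position $i$ is unchanged. Suppose its input to a layer is unchanged. Its query is then unchanged, so its drift score is zero and its attention output is reused. The residual addition and feed-forward map act on the same vectors as before. Its input to the next layer is therefore unchanged, and induction completes the proof. ∎
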